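\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\qed{\hfill $\diamond$}
\newcommand{\ru}{\rho^{\mathrm{unif}}_{BL}}

\title{\bf Return Times and Learning for Borel MDPs:\\ A Short Proof of Bayesian Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian learning of the transition kernel of a Markov decision process on standard Borel spaces, with neither a parametrization nor a dominating measure. Mrani-Zentar and Y\"uksel showed that, under an exhaustive exploration policy, the posterior identifies the kernel to any prescribed accuracy in the uniform bounded Lipschitz metric. We give a short proof of this theorem with no additional hypotheses. The kernel is recovered by averaging the observations which follow closer and closer returns to a given state-action pair. The errors in this average are orthogonal, so a variance computation suffices. The proof needs no ergodic theorem, no quantization of the state-action space, and no measurable inverse theorem. It also applies to every policy, stationary or not, under which each non-empty open set is visited infinitely often.
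\end{abstract}

\section{Introduction}

A controller who does not know the dynamics of a system has to learn them from the trajectory which it observes. In the Bayesian approach, the controller places a prior on a set of candidate transition kernels, and the basic question is whether the posterior eventually singles out the true one. For standard Borel models without a parametrization, a positive answer was given by Mrani-Zentar and Y\"uksel in their main identifiability theorem \cite[Theorem 3.10]{MY}, on which their Bayesian adaptive control results are built.

Results of this kind go back to Doob \cite{Doob}. By martingale convergence, the posterior is consistent as soon as the unknown is a measurable function of the whole trajectory, and the work lies in proving this measurability. In the closest earlier work this is done in one of two ways. (i) One may use a law of large numbers to recover the stationary law of the data, check that this law determines the parameter, and invoke the Lusin--Souslin theorem to invert the correspondence measurably. See Miller \cite{Miller} for i.i.d.\ data, and Nurieva and Veretennikov \cite{NV} for ergodic chains with countably many states. (ii) One may carry out the inversion by hand, as in \cite[Lemma 3.9 and Appendix]{MY}. There, the ergodic theorem for positive Harris chains yields integrals of the kernel against the invariant measure. The kernel is then extracted through nested quantizations, equicontinuity, two lemmas on intersections of events, approximation by simple functions, and an exhaustion by compact sets.

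Both approaches start from long-run frequencies, in which the kernel is mixed with an unknown invariant measure. In this paper we avoid such frequencies. We fix a state-action pair $z$, wait until the process comes within distance $1,\frac12,\frac13,\dots$ of $z$, and record the next state each time. The average of a test function over these records converges directly to its integral under the kernel at $z$, so nothing remains to be inverted.

This sampling device comes from nonparametric forecasting. Morvai, Yakowitz and Gy\"orfi \cite{MYG} average along recurrence times of increasingly fine patterns of a stationary series, and split the average into martingale differences and a Ces\`aro mean, as we do. Yakowitz \cite{Yakowitz} had shown that nearest neighbor regression for a Harris recurrent chain does not require an invariant probability measure. Our contribution is the observation that a forward-in-time, mean square version of this device replaces the measurability argument of \cite{MY}, together with the ergodic theorem behind it.

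\subsection{Notation}
(i) $\mathcal{P}(\mathbb{X})$ is the set of probability measures on $\mathbb{X}$, and $\chi_A$ is the indicator of $A$. (ii) $BL_1$ is the set of functions $f:\mathbb{X}\to\mathbb{R}$ with $\|f\|_\infty+\mathrm{Lip}(f)\le 1$. (iii) $\rho(\nu,\nu')=\sup_{f\in BL_1}|\int f\,d\nu-\int f\,d\nu'|$ is the bounded Lipschitz metric, which metrizes weak convergence. (iv) Points of $\mathbb{X}\times\mathbb{U}$ are written $z=(x,u)$, and $d$ is the metric on this space. (v) For a kernel $m$ from $\mathbb{X}\times\mathbb{U}$ to $\mathbb{X}$ we put $mf(z)=\int f(y)\,m(dy|z)$. The kernel is \emph{weak Feller} if $z\mapsto m(\cdot|z)$ is $\rho$-continuous.

\subsection{Problem Definition}
The state space $\mathbb{X}$ and the action space $\mathbb{U}$ are Borel subsets of Polish spaces. The set $\mathbb{M}$ of candidate kernels carries the uniform bounded Lipschitz metric
\begin{equation}\label{eq:metric}
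\ru(m,m')=\sup_{z}\rho\big(m(\cdot|z),m'(\cdot|z)\big)=\sup_{z}\,\sup_{f\in BL_1}|mf(z)-m'f(z)|
\end{equation}
and a Borel prior $\Theta$. The true kernel is a random element $M$ with law $\Theta$, independent of the initial state $X_0$. Write $Z_t=(X_t,U_t)$. At time $t$ the controller knows $I_t=\sigma(Z_0,\dots,Z_{t-1},X_t)$, and a policy selects $U_t$ from this information, possibly with independent randomization. The next state is drawn from $M(\cdot|Z_t)$. A policy is \emph{stationary} if it draws $U_t$ from a fixed kernel $\gamma(\cdot|X_t)$.

Given a policy, let $P^m$ be the law of the trajectory under the kernel $m$, and let $P^\Theta(dm,d\omega)=\Theta(dm)P^m(d\omega)$ be the joint law, with expectation $E$. Every family $\mathbb{M}$ below is separable and consists of weak Feller kernels. Hence $(m,z)\mapsto m(\cdot|z)$ is jointly continuous and $P^\Theta$ is well defined. By construction, for bounded Borel $f$,
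\begin{equation}\label{eq:dynamics}
E\big[f(X_{t+1})\,\big|\,M,Z_0,\dots,Z_t\big]=Mf(Z_t).
\end{equation}
We denote by $I_\infty$ the $\sigma$-field generated by the whole trajectory and the $P^\Theta$-null sets. As in the proof in \cite{MY}, ``almost surely'' refers to $P^\Theta$; Section \ref{sec:null} explains why this is the appropriate reading.

\subsection{Contributions}
\begin{itemize}
\item {\bf A Short Proof of Bayesian Identifiability.} Theorem \ref{thm:main} is \cite[Theorem 3.10]{MY}. Its proof rests on the variance computation in Lemma \ref{lem:key}, two elementary facts proved in Section \ref{sec:support}, and L\'evy's zero--one law. No result of \cite{MY} is used. The tail measurability statement \cite[Lemma 3.9]{MY} follows as well (Remark \ref{rem:tail}).
\item {\bf Identifiability without Ergodicity.} The proof uses the hypotheses only through three consequences: $\mathbb{M}$ is separable, its elements are weak Feller, and non-empty open sets are visited infinitely often. It therefore extends to periodic chains, null recurrent chains and history dependent policies with these properties (Remark \ref{rem:general}).
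\end{itemize}

\section{Supporting Results: Borel Sets of Kernels and Recurrence of Open Sets}\label{sec:support}

In this section we state the hypotheses of \cite[Theorem 3.10]{MY}, first on the kernels and then on the policy, and draw one elementary consequence from each.

\subsection{The space of kernels}

\begin{assumption}\label{ass:kernels}
(a) For every $\epsilon>0$ there is $\delta>0$ such that $d(z,z')<\delta$ implies $\rho(m(\cdot|z),m(\cdot|z'))\le\epsilon$ for all $m\in\mathbb{M}$. (b) Either $\mathbb{X}$ and $\mathbb{U}$ are compact, or $(\mathbb{M},\ru)$ is compact.
\end{assumption}

\begin{definition}\label{def:partition}
An $\epsilon$-partition of $\mathbb{M}$ is a partition into finitely many Borel bins $Q_1,\dots,Q_J$, together with representatives $m_1,\dots,m_J\in\mathbb{M}$ such that $\ru(m,m_j)\le\epsilon$ for all $m\in Q_j$.
\end{definition}

By (a), every $m\in\mathbb{M}$ is weak Feller. The role of (b) is to provide a finite $\epsilon$-net of $\mathbb{M}$ for every $\epsilon>0$, without which the estimator in the theorem could not be defined. For compact $\mathbb{M}$ such nets clearly exist. In the other case $(\mathcal{P}(\mathbb{X}),\rho)$ is compact, and the classical Arzel\`a--Ascoli lemma applies: an equicontinuous family of maps between compact metric spaces is totally bounded in the supremum metric \cite[Lemma 45.3]{Munkres}. Assigning each kernel to the first nearest point of a net gives an $\epsilon$-partition of the kind used in \cite{MY}. The existence of these nets also shows that $\mathbb{M}$ is separable.

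\begin{lemma}\label{lem:borel}
If $\mathbb{M}$ is separable, its Borel $\sigma$-field is generated by the maps $m\mapsto mf(z)$, where $f\in BL_1$ and $z\in\mathbb{X}\times\mathbb{U}$.
\end{lemma}

\noindent\textbf{Proof.} By \eqref{eq:metric} these maps are continuous, and the complement of the closed ball with center $m'$ and radius $r$ is the union of the open sets $\{m:|mf(z)-m'f(z)|>r\}$. In a separable metric space, any union of open sets equals a countable subunion. So the generated $\sigma$-field contains the closed balls, and every open set is a countable union of such balls. \qed

\subsection{Recurrence under exhaustive policies}

\begin{definition}\label{def:recurrent}
Let $\psi,\phi\in\mathcal{P}(\mathbb{X})$. A Markov chain on $\mathbb{X}$ is $\psi$-irreducible if every Borel set $A$ with $\psi(A)>0$ is reached with positive probability from every state. It is $\phi$-recurrent if, for every Borel set $A$ with $\phi(A)>0$, the chain started at any point of $A$ returns to $A$ with probability one.
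\end{definition}

\begin{assumption}\label{ass:policy}
A stationary policy $\gamma$ is applied. For every $m\in\mathbb{M}$, the resulting chain is $\psi$-irreducible, $\phi$-recurrent and aperiodic, with an invariant probability measure $\pi$. The policy is exhaustive: $\bar\pi(dx,du)=\pi(dx)\gamma(du|x)$ charges every non-empty open subset of $\mathbb{X}\times\mathbb{U}$. The measures $\psi$, $\phi$ and $\pi$ may depend on $m$.
\end{assumption}

In \cite{MY} this assumption is used as positive Harris recurrence, and with that reading the next lemma is immediate. We include the standard direct argument, so as to rely only on Definition \ref{def:recurrent}.

\begin{lemma}\label{lem:visits}
Suppose Assumption \ref{ass:policy} holds. For every $m\in\mathbb{M}$ and every non-empty open $O\subseteq\mathbb{X}\times\mathbb{U}$, we have $Z_t\in O$ infinitely often, $P^m$-almost surely.
\end{lemma}

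\noindent\textbf{Proof.} Fix $m$, let $P_x$ denote the law of the process started at $x$, and put $\eta=\inf\{t\ge0:Z_t\in O\}$.

\textbf{Step 1}: [\textit{$O$ can be reached from every state}] The set $A=\{x:P_x(\eta<\infty)=0\}$ is absorbing. Suppose it is non-empty. Then irreducibility gives $\psi(A^c)=0$, so $A$ can be reached from every state. On the other hand, invariance and absorption give $P_\pi(X_0\notin A,\,X_t\in A)=\pi(A)-\pi(A)=0$ for all $t$. Hence $\pi(A^c)=0$, and so $\bar\pi(O)=P_\pi(\eta=0)=0$, a contradiction.

\textbf{Step 2}: [\textit{$O$ is reached almost surely}] By Step 1, the sets $C_k=\{y:P_y(\eta<k)\ge1/k\}$ increase to $\mathbb{X}$. Given $x$, choose $k$ with $x\in C_k$ and $\phi(C_k)>0$, and let $q=\sup_{y\in C_k}P_y(\eta=\infty)$. Started at $y\in C_k$, the chain returns to $C_k$ infinitely often. The strong Markov property at its first visit to $C_k$ at or after time $k$ gives
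\[
P_y(\eta=\infty)\le P_y(\eta\ge k)\,q\le(1-1/k)\,q .
\]
Thus $q=0$, and $P_x(\eta<\infty)=1$ for every $x$. By the Markov property, for every $n$ there is almost surely a visit to $O$ at or after time $n$. \qed

\medskip
If irreducibility and recurrence are imposed on the chain $\{Z_t\}$ instead of $\{X_t\}$, the same proof applies with $Z_t$ and $\bar\pi$ in place of $X_t$ and $\pi$.

\section{Bayesian Learning: Identifiability through Return Times}

In this section we recover the kernel from the trajectory and deduce the identifiability theorem. We then discuss the null set in its statement.

\subsection{Bayesian identifiability}

The following lemma is the core of the proof. The policy in it is arbitrary.

\begin{lemma}\label{lem:key}
Suppose that $\mathbb{M}$ is a separable family of weak Feller kernels, and that every non-empty open subset of $\mathbb{X}\times\mathbb{U}$ is visited by $\{Z_t\}$ infinitely often, $P^\Theta$-almost surely. Then $M$ is $I_\infty$-measurable.
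\end{lemma}

\noindent\textbf{Proof.} Fix $z\in\mathbb{X}\times\mathbb{U}$ and $f\in BL_1$. By Lemma \ref{lem:borel}, it is enough to show that $Mf(z)$ is $I_\infty$-measurable. Put $\tau_0=0$ and, for $n\ge1$,
\[
\tau_n=\inf\{t>\tau_{n-1}: d(Z_t,z)<1/n\},\qquad \xi_n=f(X_{\tau_n+1})-Mf(Z_{\tau_n}).
\]
The times $\tau_n$ are almost surely finite, and $|\xi_n|\le2$. For $1\le k<n$ we have $\tau_k+1\le\tau_n$, so $\xi_k\chi_{\{\tau_n=t\}}$ is a function of $(M,Z_0,\dots,Z_t)$. Therefore \eqref{eq:dynamics} gives
\[
E[\xi_k\xi_n]=\sum_{t}E\Big[\xi_k\chi_{\{\tau_n=t\}}\big(f(X_{t+1})-Mf(Z_t)\big)\Big]=0,
\qquad\text{and so}\qquad
E\Big[\Big(\frac1N\sum_{n=1}^N\xi_n\Big)^2\Big]\le\frac4N .
\]
Since $Z_{\tau_n}\to z$, the weak Feller property gives $Mf(Z_{\tau_n})\to Mf(z)$ almost surely, and also in $L^2$ by bounded convergence. Hence
\begin{equation}\label{eq:recover}
\frac1N\sum_{n=1}^N f(X_{\tau_n+1})=\frac1N\sum_{n=1}^N\xi_n+\frac1N\sum_{n=1}^N Mf(Z_{\tau_n})\;\longrightarrow\;Mf(z)\qquad\text{in }L^2(P^\Theta).
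\end{equation}
The left side is a function of the trajectory alone, and a subsequence converges almost surely. Thus $Mf(z)$ is $I_\infty$-measurable. \qed

\medskip
The final step is Doob's \cite{Doob}. It uses L\'evy's zero--one law \cite[Section 14.2]{Williams}, which states that $P^\Theta(A|I_t)\to\chi_A$ almost surely for every $A\in I_\infty$.

\begin{theorem}[{\cite[Theorem 3.10]{MY}}]\label{thm:main}
Suppose Assumptions \ref{ass:kernels} and \ref{ass:policy} hold. Given $\epsilon>0$ and an $\epsilon$-partition of $\mathbb{M}$, let $\widehat M_t$ be the representative of a bin which maximizes $P^\Theta(M\in Q_j|I_t)$. Then, almost surely, for all sufficiently large $t$,
\[
\sup_{(x,u)\in\mathbb{X}\times\mathbb{U}}\rho\big(\widehat M_t(\cdot|x,u),M(\cdot|x,u)\big)\le\epsilon .
\]
\end{theorem}

\noindent\textbf{Proof.} Under Assumption \ref{ass:kernels}, $\mathbb{M}$ is a separable family of weak Feller kernels. Integrating Lemma \ref{lem:visits} against $\Theta$ gives the remaining hypothesis of Lemma \ref{lem:key}, so $\{M\in Q_j\}\in I_\infty$ for each $j$. By L\'evy's law, almost surely,
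\[
P^\Theta(M\in Q_j|I_t)\longrightarrow\chi_{\{M\in Q_j\}},\qquad j=1,\dots,J .
\]
From some time on, the bin containing $M$ is therefore the unique maximizer, and its representative is within $\epsilon$ of $M$ in the metric \eqref{eq:metric}. \qed

\begin{remark}[Tail measurability]\label{rem:tail}
If we start from $\tau_0=k$, the averages in \eqref{eq:recover} depend only on $Z_k,Z_{k+1},\dots$. So for every Borel $Q\subseteq\mathbb{M}$ and every $k$, the event $\{M\in Q\}$ agrees almost surely with some $A_k\in\sigma(Z_k,Z_{k+1},\dots)$. It then agrees almost surely with the tail event $\limsup_k A_k$. This is \cite[Lemma 3.9]{MY}.
\end{remark}

\begin{remark}[Weaker hypotheses]\label{rem:general}
Under the hypotheses of Lemma \ref{lem:key} alone, L\'evy's law gives $P^\Theta(M\in Q|I_t)\to\chi_{\{M\in Q\}}$ almost surely for each Borel $Q$. The conclusion of Theorem \ref{thm:main} then holds for any $\epsilon$-partition. Equicontinuity, $\sigma$-compactness, aperiodicity and stationarity of the policy are not needed, and no invariant probability measure has to exist.
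\end{remark}

\subsection{The exceptional set}\label{sec:null}

By Fubini's theorem, Theorem \ref{thm:main} says that for $\Theta$-almost every kernel $\mathcal{T}$ we have $\ru(\widehat M_t,\mathcal{T})\le\epsilon$ eventually, $P^{\mathcal{T}}$-almost surely. This includes every $\mathcal{T}$ with positive prior mass.

In \cite{MY} it is also assumed that the true kernel lies in the support of $\Theta$. Under $P^\Theta$ this holds automatically, since $\mathbb{M}$ is separable. One might ask whether the conclusion holds for every \emph{fixed} kernel in the support. It does not, so the prior null set cannot be removed by any proof. The phenomenon is classical \cite{Freedman}, and the following example shows that it occurs under the present hypotheses.

\begin{proposition}
There are a model satisfying Assumptions \ref{ass:kernels} and \ref{ass:policy}, a kernel $\mathcal{T}$ in the support of $\Theta$, and $\epsilon>0$, such that for every $\epsilon$-partition, $\ru(\widehat M_t,\mathcal{T})>\epsilon$ for all $t\ge1$, $P^{\mathcal{T}}$-almost surely.
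\end{proposition}

\noindent\textbf{Proof.} Let $\mathbb{X}=[0,1]$, let $\mathbb{U}$ be a single point, and identify $\nu\in\mathcal{P}(\mathbb{X})$ with the constant kernel $m(\cdot|z)=\nu$. Let $\mathcal{T}$ be Lebesgue measure and let $\nu_0(dy)=2y\,dy$. Choose $\nu_1,\nu_2,\dots$ which are carried by the rationals in $[0,1]$, charge each of them, and converge weakly to $\mathcal{T}$. The family $\mathbb{M}=\{\mathcal{T},\nu_0,\nu_1,\dots\}$ is compact and equicontinuous. Under each of its members, $X_1,X_2,\dots$ are i.i.d.\ with full support. So both assumptions hold, and $\mathcal{T}$ lies in the support of $\Theta=\sum_{k\ge0}2^{-k-1}\delta_{\nu_k}$.

The events $\{M=\nu_0\}$ and $\{X_1\text{ is irrational}\}$ agree $P^\Theta$-almost surely. Hence, for $t\ge1$, every version of the posterior equals $\delta_{\nu_0}$, $P^{\nu_0}$-almost surely. The same is true $P^{\mathcal{T}}$-almost surely, because these two laws are equivalent on $I_t$. Thus $\widehat M_t$ is within $\epsilon$ of $\nu_0$, and any $\epsilon<\rho(\nu_0,\mathcal{T})/2$ gives the claim. \qed

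\section{Concluding Remarks}

We proved the Bayesian identifiability theorem of \cite{MY} by recovering the kernel through the single limit \eqref{eq:recover}. The argument shows that identifiability requires the process to keep returning near each state-action pair, but places no condition on how frequently it does so. This may be convenient in adaptive control, where exploration is often confined to a vanishing fraction of the time. Like the original theorem, the result is asymptotic. Obtaining a rate from \eqref{eq:recover} would require a modulus of continuity for the kernels and bounds on the return times.

\begin{thebibliography}{9}

\bibitem{Doob}
J.~L. Doob.
\newblock Application of the theory of martingales.
\newblock In {\em Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS, Paris, 1949.

\bibitem{Freedman}
D.~A. Freedman.
\newblock On the asymptotic behavior of Bayes' estimates in the discrete case.
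\newblock {\em Annals of Mathematical Statistics}, 34:1386--1403, 1963.

\bibitem{Miller}
J.~W. Miller.
\newblock A detailed treatment of Doob's theorem.
\newblock {\em arXiv preprint arXiv:1801.03122}, 2018.

\bibitem{MYG}
G.~Morvai, S.~Yakowitz, and L.~Gy\"orfi.
\newblock Nonparametric inference for ergodic, stationary time series.
\newblock {\em Annals of Statistics}, 24(1):370--379, 1996.

\bibitem{MY}
O.~Mrani-Zentar and S.~Y\"uksel.
\newblock Kernel metrics and learning for Borel MDPs: Identifiability and adaptive control.
\newblock {\em arXiv preprint arXiv:2503.11058}, 2025.

\bibitem{Munkres}
J.~R. Munkres.
\newblock {\em Topology}.
\newblock Prentice Hall, second edition, 2000.

\bibitem{NV}
A.~I. Nurieva and A.~Yu. Veretennikov.
\newblock On consistency of Bayesian parameter estimations for a class of ergodic Markov models.
\newblock {\em arXiv preprint arXiv:2204.13179}, 2022.

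\bibitem{Williams}
D.~Williams.
\newblock {\em Probability with Martingales}.
\newblock Cambridge University Press, 1991.

\bibitem{Yakowitz}
S.~Yakowitz.
\newblock Nearest neighbor regression estimation for null-recurrent Markov time series.
\newblock {\em Stochastic Processes and their Applications}, 48:311--318, 1993.

\end{thebibliography}
\end{document}
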